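# The Cost of Generative Plug and Play: Lower Bounds for Sampling with Proximal Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Plug-and-Play (GPnP), due to Bouman and Buzzard, samples a posterior by alternating two proximal generators, one for the prior and one for the forward model. We ask how few calls could suffice if the two exact generators, treated as black boxes, were used in the best possible way.

We consider smooth convex energies on $\mathbb R^d$ with a strongly convex prior energy, a fixed condition number, and gradients of size at most $\sqrt d$ at the origin. For sufficiently small total variation error $\varepsilon$, we prove that every adaptive sampler needs $\tilde\Omega(\min\{(d/\varepsilon)^{1/3},\sqrt d\})$ calls in the worst case. We also construct samplers that use $\tilde O(\min\{d^{1/3}\varepsilon^{-2/3},\sqrt d\})$ calls. Up to logarithms, the optimal cost is therefore $d^{1/3}$ at small constant error, and $d^{1/2}$ at error $d^{-\alpha}$ for every fixed $\alpha\ge 1/2$. GPnP itself, with a Gaussian start and any preset annealing schedule, needs $\Omega(\sqrt d/\varepsilon)$ calls.

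**Index Terms:** Plug and Play, proximal generators, posterior sampling, query complexity

## 1. Introduction

In computational imaging, the prior and the model of the sensor are often built separately. Plug-and-Play methods [2] respect this separation by using each model only through its own operator. Bouman and Buzzard [1] carried the idea over to sampling. Their GPnP algorithm replaces each proximal map by a random *proximal generator*, and they identified the stationary law of the resulting Markov chain. It is the posterior for a prior blurred at a scale $\gamma$. A smaller $\gamma$ reduces the blur but slows the chain, so it is natural to ask whether the same generators can be used more efficiently.

With exact generators, GPnP is a split Gibbs sampler [3]. The total variation guarantee of Vono, Paulin and Doucet [4] for such samplers takes $\gamma^2$ of order $\varepsilon/d$, and so uses at least order $d/\varepsilon$ iterations. A proximal generator is also the restricted Gaussian oracle of Lee, Shen and Tian [5]. Liu and Chewi [6] sample in $\tilde O(\sqrt d)$ steps using a generator for one energy and exact gradients of the other.

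Exact gradients of the whole energy are now known to be much more powerful. Well-conditioned log-concave densities can be sampled with $d^{o(1)}$ first-order queries at constant error [7], and with $\tilde O(d^{1/5})$ at high accuracy [8]. Zhou and Suzuki [9] prove a lower bound of $\exp(c\log^{1/3}d)$ in that model. There are also lower bounds for stochastic gradients [10] and for diffusion scores [11]. These do not apply to generators, whose noise is determined by the energy and by a scale that the sampler chooses.

In this paper, we determine the optimal power of $d$ for two black-box generators in two accuracy regimes, for smooth convex energies with a fixed condition number. Our main result is a lower bound for all adaptive samplers. It rises from $d^{1/3}$ to $d^{1/2}$ as the error falls from a small constant to $d^{-1/2}$. We then give two samplers that attain these exponents. Thus high accuracy costs a strictly larger power of the dimension than low accuracy. To our knowledge, no such separation was previously known for well-conditioned log-concave sampling.

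The bounds do not match between the two regimes. Also, the forward energy in the lower bound is non-quadratic and is seen only through its generator, so that bound does not cover an explicitly known linear forward model.

## 2. Complexity Theory for Proximal Generators

Fix $\kappa\ge2$. Let $u_0,u_1\in C^2(\mathbb R^d)$ be prior and forward energies with

$$I\preceq\nabla^2u_0\preceq\kappa I,\qquad 0\preceq\nabla^2u_1\preceq\kappa I,\tag{1}$$

$$|\nabla u_0(0)|\le\sqrt d,\qquad|\nabla u_1(0)|\le\sqrt d.\tag{2}$$

The target is $p\propto e^{-U}$, where $U=u_0+u_1$.

Throughout, $g_t$ is the density of $N(0,tI)$, and $Z,Z'$ are fresh standard Gaussian vectors. Constants $c,C>0$ depend at most on $\kappa$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(d/\varepsilon)$.

### 2.1 Generators and Samplers

The proximal generator $F_u(v;t)$ of an energy $u$ returns a fresh draw from the density proportional to

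$$\exp\Big\{-u(x)-\frac{|x-v|^2}{2t}\Big\}.$$

Here $t$ is the parameter $\gamma^2$ of [1]. We write $F_i=F_{u_i}$.

A *sampler* is a randomized algorithm that sees the energies only through $F_0$ and $F_1$. It may choose $i$, $v\in\mathbb R^d$ and $t>0$ adaptively, and all other computation is free. Let $N^*(d,\varepsilon)$ be the least $N$ for which some sampler always makes at most $N$ calls and has output law within total variation (TV) distance $\varepsilon$ of $p$, for every pair satisfying (1) and (2).

### 2.2 A Lower Bound for All Samplers

All proofs are given in the appendix.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0,d_0>0$ such that, for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$N^*(d,\varepsilon)\ \ge\ \frac{c}{\log d}\,\min\big\{(d/\varepsilon)^{1/3},\ \sqrt d\big\}.$$

*This holds even if both energies are $C^\infty$ with Hessians between $I$ and $2I$.*

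In the hard examples, the two energies share a hidden pattern of ripples. We work with points $(x,z)\in\mathbb R^d\times\mathbb R$, since the extra coordinate affects only constants. For a small $b>0$ of order $\varepsilon$ and a sign vector $\theta\in\{\pm1\}^d$, put

$$M=\tfrac1{10}\min\{(d/b)^{1/3},\sqrt d\},\qquad a=\frac1{2M},\qquad\lambda=\frac1{ad},$$

$$S_\theta(x)=\sum_{j=1}^d\theta_j\cos(\sqrt M\,x_j),\qquad\phi_\theta(x,z)=\sin z\,\sin(\lambda S_\theta(x)).$$

With $u_*=\frac34(|x|^2+z^2)$, the energies are

$$u_1=u_*-aS_\theta,\qquad u_0=\begin{cases}u_*&\text{(null)},\\ u_*-b\,\phi_\theta&\text{(alternative)}.\end{cases}\tag{3}$$

The forward model makes $\lambda S_\theta$ have mean about $1/2$ under the posterior. The alternative prior therefore tilts the law of $z$ by an amount of order $b$.

Intuitively, a sampler can find this tilt in two ways. It can measure the force on $z$ directly. This requires $t\lesssim1/M$, so that the ripples are not blurred away, and then takes about $M$ calls. Or it can correlate noisy estimates of $\theta$ from the two generators, which takes about $\sqrt d$ calls. A smaller $b$ permits finer ripples within the same Hessian bounds, which is why the cost grows with the accuracy.

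## 3. Sampling near the Lower Bound

This section gives one sampler for each end of the range in Theorem 1.

### 3.1 Low Accuracy: Imitating the Generator of the Sum

If $F_U$ were available, we could run the proximal sampler $y\mapsto F_U(y;h)+\sqrt h\,Z$ of [5]. Its stationary law is exactly $p*g_h$. We imitate one step of this chain with six calls to $F_0$ and $F_1$. Given $y$ and $h$, define the rescaled increment

$$\Delta_i(v;s)=h^{-1/2}\big(F_i(y+\sqrt h\,v;\,sh)-y\big)-v.$$

> **Algorithm 1: Step$(y;h)$.** Lines 1–3 are each run for $i=0,1$.
>
> 1. $T_i\leftarrow\frac15\Delta_i(0;5)$. Set $T=T_0+T_1$.
> 2. $A_i\leftarrow\Delta_i\big(T-\frac35T_i+\sqrt{21/125}\,Z;\ \frac35\big)$. Set $A=A_0+A_1$.
> 3. $A_i'\leftarrow\Delta_i\big(\frac12A+\frac7{10}T-\frac35T_i;\ \frac35\big)$. Set $A'=A_0'+A_1'$.
> 4. Return $y+\sqrt h\,\big(\frac56(A+A')+Z'/\sqrt3\big)$.

The vectors $T_i$ act like the dual variables of ADMM, centering the four later calls at a common point. The coefficients make the entire output law agree with that of the exact step to first order in the Hessians. We then remove the blur $g_h$ by repeatedly conditioning on a noisy sample and zooming in, a discrete form of stochastic localization [12].

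**Theorem 2.** *For $d\ge2$ and $0<\varepsilon\le1/2$,*

$$N^*(d,\varepsilon)\le C\,d^{1/3}\varepsilon^{-2/3}\log^3(d/\varepsilon).$$

### 3.2 High Accuracy: Annealing with Rejection

For an energy $u$, let $u^s=-\log(e^{-u}*g_s)$. Define

$$p_s\propto e^{-u_0^s-u_1^s},\qquad p_s(x\mid y,r)\propto p_s(x)\,g_r(x-y),\qquad V_s=\langle\nabla u_0^s,\nabla u_1^s\rangle.$$

Both distributions can be sampled by a Gibbs iteration that uses only the generators. Annealing through the $p_s$ is biased, and the logarithm of the correcting weight is a time integral of conditional means of $V_s$. The function $V_s$ appears in the Feynman–Kac correctors of [13], and rejection of paths is used for products of densities in Monte Carlo fusion [14]. Here the weight must be estimated from generator calls alone.

Let $m=\lceil C_1\log(d/\varepsilon)\rceil$, $t_0=c_1/(m\sqrt d)$, $t_k=2^{-k}t_0$ and $n=\lceil m^2\sqrt d/c_1\rceil$. The constant $c_1$ is small and $C_1$ is large. A *path* $Y=(Y_0,\dots,Y_m)$ is generated by

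$$Y_0\sim p_{t_0},\qquad Y_{k+1}\sim p_{t_{k+1}}(\cdot\mid Y_k,t_{k+1}).$$

For $s\in(t_{k+1},t_k)$, a *probe* of the path is a fresh draw $X_s\sim p_s(\cdot\mid Y_k,t_k-s)$.

To compare two paths, draw $s_k$ uniformly from $(t_{k+1},t_k)$ for $0\le k<m$. Take a probe $X_{s_k}$, and let $G_{i,k}$ be the average of $n$ independent values of $(X_{s_k}-F_i(X_{s_k};s_k))/s_k$ at that probe. Set

$$\hat\Lambda(Y)=\sum_{k<m}t_{k+1}\langle G_{0,k},G_{1,k}\rangle,\qquad D(Y,Y')=\hat\Lambda(Y)-\hat\Lambda(Y'),\tag{4}$$

using the same times $s_k$ for both paths.

> **Algorithm 2: Annealing with rejection.**
>
> 1. Generate a reference path $Y'$.
> 2. Run $10m$ independent trials. In each, generate a path $Y$, a count $J\sim\mathrm{Poisson}(2)$, and $J$ independent copies $D_j$ of $D(Y,Y')$ clipped to $[-1,1]$. Accept $Y$ with probability $\prod_{j\le J}(1+D_j)/2$.
> 3. Return the endpoint $Y_m$ of the first accepted path.
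>
> Stop and return $0$ if the counts $J$ total more than $40m$, or if no path is accepted.

The acceptance rule is the Poisson product estimator used in [10].

**Theorem 3.** *For $d\ge2$ and $0<\varepsilon\le1/2$,*

$$N^*(d,\varepsilon)\le C\sqrt d\,\log^4(d/\varepsilon).$$

## 4. Special Case: Annealed GPnP

With exact generators, annealed GPnP is the recursion

$$X_0\sim N(x_0,\sigma^2I),\qquad X_n=F_1(F_0(X_{n-1};t_n);t_n),\quad 1\le n\le N.\tag{5}$$

No preset schedule brings it close to the optimal cost.

**Proposition 1.** *Fix $x_0$, $\sigma\ge0$ and $t_1,\dots,t_N>0$, and let $\varepsilon$ be below a small absolute constant. If (5) has TV error at most $\varepsilon$ for all pairs satisfying (1) and (2), then $N\ge c\sqrt d/\varepsilon$.*

The results combine as follows.

| Error | GPnP, any preset schedule | Best possible sampler |
|---|---|---|
| small constant | $\Omega(d^{1/2})$ | $\tilde\Theta(d^{1/3})$ |
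| $d^{-\alpha}$, fixed $\alpha\ge1/2$ | $\Omega(d^{1/2+\alpha})$ | $\tilde\Theta(d^{1/2})$ |

## 5. Conclusion

Under (1) and (2), the two generators of GPnP can be used polynomially more efficiently than by alternation. The improvement stops at $d^{1/3}$ calls for small constant error, and at $d^{1/2}$ calls for any sampler whose cost is polylogarithmic in $1/\varepsilon$.

The exact rate for $d^{-1/2}\ll\varepsilon\ll1$ remains open, as does the dependence on $\kappa$. We have not analyzed the denoiser approximation of the prior generator used in [1].

## Appendix A. Proofs

We write $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. A distance between random vectors means the distance between their laws. We call $R$ *sub-Gaussian with variance $\sigma^2$* if $\mathbb Ee^{\langle w,R\rangle}\le e^{\sigma^2|w|^2/2}$ for all $w$. Symbols introduced within a subsection are local to it.

### A.1 Standard Facts

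Let $X\sim\pi\propto e^{-f}$ with $\nabla^2f\succeq\alpha I$ and $\alpha>0$, and let $m\ge2$. We use the following facts; see [15], and [16] for the moment bound in (F2).

- **(F1)** $\frac\alpha2W_2^2(\nu,\pi)\le\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\mathbb E_\nu|\nabla\log(\nu/\pi)|^2$. Also, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **(F2)** $\|\psi(X)-\mathbb E\psi(X)\|_m\le C\sqrt{m/\alpha}\,\|\nabla\psi(X)\|_m$ for scalar $\psi$. A centered $L$-Lipschitz function of $X$ is sub-Gaussian with variance $L^2/\alpha$.
- **(F3)** For every $y$, $\|X-y\|_2\le|\nabla f(y)|/\alpha+\sqrt{d/\alpha}$ and $\|X-y\|_m\le|\nabla f(y)|/\alpha+C\sqrt{md/\alpha}$.

Now suppose $\mu I\preceq\nabla^2u\preceq LI$ with $\mu\ge0$. Integration by parts and the Brascamp–Lieb and Cramér–Rao inequalities give

$$\nabla u^t(v)=\frac{v-\mathbb EF_u(v;t)}t=\mathbb E\nabla u(F_u(v;t)),\qquad\frac{\mu}{1+\mu t}I\preceq\nabla^2u^t\preceq LI.\tag{6}$$

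From (F1), and from (6) and (F3), we obtain

$$W_2(F_u(v;t),F_u(w;t))\le\frac{|v-w|}{1+\mu t},\qquad\mathrm{TV}(F_u(v;t),F_u(w;t))\le\frac{|v-w|}{2\sqrt t},\tag{7}$$

$$|\nabla u^t(v)-\nabla u(v)|\le L\big(t|\nabla u(v)|+\sqrt{td}\big).\tag{8}$$

### A.2 The Lower Bound

All constants in this subsection are absolute. We take $b\le1/10$ and $d$ large, so that $M\ge d^{1/3}/10$ is also large. The parameters of Section 2.2 satisfy

$$\lambda^2d\le\tfrac1{25},\qquad\lambda M\le\tfrac1{50},\qquad bM\lambda^2d\le\tfrac1{250}.\tag{9}$$

Write $c_j=\cos(\sqrt M x_j)$ for $1\le j\le d$.

**Lemma 1.** *The energies in (3) satisfy (2) and have Hessians between $I$ and $2I$. Under the null, $p(z>0)=1/2$. Under the alternative, $p(z>0)\ge1/2+c_*b$ for every $\theta$ and all sufficiently small $b$, where $c_*>0$ is absolute.*

*Proof.* We have $\nabla^2u_*=\frac32I$ and $\|a\nabla^2S_\theta\|\le aM=1/2$. Since $|\nabla S_\theta|^2\le Md$, (9) gives

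$$b\|\nabla^2\phi_\theta\|\le b\big[(1+\lambda\sqrt{Md})^2+\lambda M\big]\le\tfrac12.$$

The gradients at the origin have norm at most $b$.

Under the null posterior, the coordinates are independent and $z\sim N(0,1/3)$. The law of $x_j$ is $N(0,1/3)$ tilted by $e^{a\theta_jc_j}$. Expanding in $a$ gives

$$\mathbb E[\theta_jc_j]=a/2+O(a^2+e^{-M/6}).$$

Thus $\lambda S_\theta$ has mean $1/2+O(1/M)$ and variance at most $\lambda^2d\le1/25$. Hence

$$\mathbb E\sin(\lambda S_\theta)\ge\sin\tfrac12-\tfrac15-O(1/M)\ge\tfrac14.$$

The alternative posterior is the null posterior tilted by $e^{b\phi_\theta}$, and $\mathbb E\phi_\theta=0$. It therefore gives $\{z>0\}$ the probability

$$\tfrac12+b\,\mathbb E[1_{z>0}\sin z]\;\mathbb E\sin(\lambda S_\theta)+O(b^2).$$

The first expectation is a positive constant, because the Gaussian density is strictly decreasing on $(0,\infty)$. ∎

The next lemma replaces all adaptive calls to $F_1$ by data fixed in advance. It uses the reduction of a private mechanism to randomized response [17].

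**Lemma 2.** *Let $\theta$ be uniform and $N\le M$. There is a random array $\mathcal B$ from which any $N$ adaptive calls to $F_1$ can be simulated exactly, with no further access to $\theta$. Given $\mathcal B$, the signs $\theta_j$ are independent, and their mean vector $\mu$ satisfies $\mathbb E[\lambda^2|\mu|^2]\le8N/d$.*

*Proof.* Let $\rho=\tanh2a$, so that $(1+\rho)/(1-\rho)=e^{4a}$. Given $\theta$, let $\mathcal B=(\beta_{nj})_{n\le N,\,j\le d}$ consist of independent signs with means $\rho\theta_j$.

A reply from $F_1(v;t)$ has independent coordinates, and the law of its $z$-coordinate does not depend on $\theta$. Coordinate $j$ has law $Q_{\theta_j}$, where $Q_+$ and $Q_-$ are determined by $(v_j,t)$ and satisfy $e^{-4a}\le dQ_+/dQ_-\le e^{4a}$. Hence

$$R_\pm=\frac{(1+\rho)Q_\pm-(1-\rho)Q_\mp}{2\rho}$$

are probability measures, and $Q_\pm=\frac{1+\rho}2R_\pm+\frac{1-\rho}2R_\mp$. To answer the $n$th call, draw coordinate $j$ from $R_{\beta_{nj}}$.

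By Bayes' rule, the signs $\theta_j$ are independent given $\mathcal B$, with means $\mu_j=\tanh(2a\sum_n\beta_{nj})$. So

$$\mathbb E\mu_j^2\le4a^2(N+N^2\rho^2)\le8a^2N.$$

Now use $\lambda ad=1$. ∎

**Lemma 3.** *Let $\theta$ have independent signs with mean vector $\mu$, and put $\bar\phi=\mathbb E_\theta\phi_\theta$. For every Gaussian $q=N(w,hI)$ with $h\le1$,*

$$\operatorname{Var}_q\bar\phi\le\lambda^2|\mu|^2+C\,\frac{\log d}{M}.$$

*Proof.* We have $\bar\phi=\psi(x)\sin z$, where

$$\psi=\operatorname{Im}\prod_j\chi_j,\qquad\chi_j=\cos(\lambda c_j)+\mathrm i\,\mu_j\sin(\lambda c_j).$$

By independence, $\operatorname{Var}_q\bar\phi\le\operatorname{Var}_q\psi+h(\mathbb E_q\psi)^2$.

Since $|\chi_j|\le1$, omitting the $j$th factor changes $\psi$ by at most $|\chi_j-1|$. Also $|\chi_j-1|^2\le\lambda^2\mu_j^2+\lambda^4/4$. The Efron–Stein inequality and (9) give

$$\operatorname{Var}_q\psi\le\lambda^2|\mu|^2+1/d.$$

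If $h\le4(\log d)/M$, the lemma follows from $|\psi|\le1$. Otherwise, note that the periodic function $y\mapsto\sin(\lambda\cos y)$ has mean zero and Fourier coefficients bounded by $1$. Therefore

$$|\mathbb E_q\sin(\lambda c_j)|\le2\sum_{k\ge1}e^{-k^2Mh/2}\le4d^{-2}.$$

Complex numbers $\zeta_j$ in the unit disc satisfy $|\operatorname{Im}\prod_j\zeta_j|\le\sum_j|\operatorname{Im}\zeta_j|$. Taking $\zeta_j=\mathbb E_q\chi_j$ gives $|\mathbb E_q\psi|\le4/d$, which suffices. ∎

**Proof of Theorem 1.** Set $b=3\varepsilon/c_*$ and draw $\theta$ uniformly. By Lemma 1, the output laws of an $\varepsilon$-accurate sampler under the two hypotheses differ by at least $c_*b-2\varepsilon=c_*b/3$ in TV. We show that this is impossible when the sampler makes $N\le\eta M/\log d$ calls, for a small constant $\eta$.

By Lemma 2, we may assume that the sampler receives $\mathcal B$ and then makes exactly $N$ calls, all to $F_0$. Condition on $\mathcal B$ and on all private randomness. Their joint law with $\theta$ is the same under both hypotheses.

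Under the null, the $n$th reply $Y_n$ has conditional law $q_n=N(w_n,h_nI)$ with $h_n\le2/3$. This law depends on the earlier replies but not on $\theta$. For fixed $\theta$, the likelihood ratio of the alternative to the null is $L_N$, where

$$L_n=\prod_{k\le n}(1+\xi_k),\qquad 1+\xi_k=\frac{e^{b\phi_\theta(Y_k)}}{\mathbb E_{q_k}e^{b\phi_\theta}}.$$

All expectations over replies below are under the null, where the $\xi_k$ are martingale differences.

Applied to a deterministic $\theta$, Lemma 3 gives

$$\operatorname{Var}_{q_k}\phi_\theta\le\sigma^2:=\lambda^2d+C(\log d)/M.$$

By (9), $Nb\sigma^2\le C\eta$. Since $|\phi_\theta|\le1$, Taylor's theorem gives, with $v=Cb^2\sigma^2$,

$$\mathbb E_{q_k}\xi_k^2\le v,\qquad\mathbb E_{q_k}\big|\xi_k-b(\phi_\theta-\mathbb E_{q_k}\phi_\theta)\big|\le v.$$

For small $\eta$ we have $Nv\le1$, so $\mathbb E(L_n-1)^2\le(1+v)^n-1\le2Nv$. The terms on the right of

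$$L_N-1-\sum_n\xi_n=\sum_n(L_{n-1}-1)\xi_n$$

are orthogonal, so their sum has second moment at most $2N^2v^2$. It follows that

$$\mathbb E\Big|L_N-1-b\sum_n\big(\phi_\theta(Y_n)-\mathbb E_{q_n}\phi_\theta\big)\Big|\le3Nv\le C\eta b.$$

Now average over $\theta$ given $\mathcal B$. This turns $L_N$ into the likelihood ratio $\bar L$ of the observed replies, and it turns $\phi_\theta$ into $\bar\phi$. The sum is still a martingale, so Lemma 3 gives

$$\mathbb E|\bar L-1|\le b\sqrt{N\big(\lambda^2|\mu|^2+C(\log d)/M\big)}+C\eta b.$$

Finally, average over $\mathcal B$ and the private randomness, using Lemma 2 and Jensen's inequality. The TV distance between the two output laws is at most

$$b\sqrt{8N^2/d+C\eta}+C\eta b\le C\sqrt\eta\,b,$$

because $N\le\eta\sqrt d$. For small $\eta$, this is less than $c_*b/3$. ∎

### A.3 The Low-Accuracy Sampler

**Lemma 4.** *Under (1), for $h\le c$ and every $y$,*

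$$W_2\big(\mathrm{Step}(y;h),\ F_U(y;h)+\sqrt h\,Z\big)\le Ch^{5/2}\big(\sqrt d+|\nabla u_0(y)|+|\nabla u_1(y)|\big).$$

*Proof.* Rescale by setting $f_i(x)=u_i(y+\sqrt h\,x)$, so that $0\preceq\nabla^2f_i\preceq\delta I$ with $\delta=\kappa h$. Put

$$a_i=\nabla f_i(0),\qquad a=a_0+a_1,\qquad H=\sqrt d+|a_0|+|a_1|.$$

It suffices to show that $W_2(W,W^*)\le C\delta^2H$, where

$$W=\tfrac56(A+A')+Z'/\sqrt3,\qquad W^*=F_{f_0+f_1}(0;1)+\sqrt{2/3}\,Z+Z'/\sqrt3.$$

In this proof, $O(\cdot)$ bounds the $L^2$ norm. All Gaussian variances and covariances are multiples of $I$, and we record only the scalar.

*Step 1: expansion of one call.* Let $f$ be $f_0$, $f_1$ or $f_0+f_1$. Write $a_f=\nabla f(0)$ and $G^f_\tau(x)=\mathbb E\nabla f(x+\sqrt\tau Z)$.

The log density ratio of $N(x-\tau a_f,\tau I)$ to the law of $F_f(x;\tau)$ has gradient $\nabla f-a_f$. By (F1), these laws are within $C\delta(|x|+H)$ in $W_2$ when $\tau\le5$. Then (6) gives

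$$|\nabla f^\tau(x)-G^f_\tau(x-\tau a_f)|\le C\delta^2(|x|+H).\tag{10}$$

In particular, $|\nabla f^\tau(x)-a_f|\le C\delta(|x|+H)$.

By Föllmer's representation (see [18]), $F_f(v;s)$ can be realized as $X_s$, where

$$dX_t=-\nabla f^{s-t}(X_t)\,dt+dB_t,\qquad X_0=v,$$

and $B$ is a Brownian motion independent of $v$. If $v=O(H)$ and $s\le5$, Grönwall's inequality gives $X_t=O(H)$, and hence

$$X_t=v-ta_f+B_t+O(\delta H).\tag{11}$$

Suppose further that $s\le1$ and

$$v=sa_f-a+\xi+O(\delta H),\qquad\xi\sim N(0,(1-s)I),\tag{12}$$

with $\xi$ independent of $B$. Substituting (10) and (11) into the drift gives

$$F_f(v;s)-v=B_s-\int_0^sG^f_{s-t}(-a+\xi+B_t)\,dt+O(\delta^2H).\tag{13}$$

*Step 2: the inputs satisfy (12).* By (11), $T_i=-a_i+\zeta_i+O(\delta H)$ with independent $\zeta_i\sim N(0,I/5)$. Let $s=3/5$, and let $B^i$ and $\tilde B^i$ drive the calls in lines 2 and 3. The inputs in line 2 have the form (12) with

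$$\xi_i=\tfrac25\zeta_i+\zeta_{1-i}+\sqrt{21/125}\,Z.$$

Thus $A_i=-\frac35a_i+B^i_s+O(\delta H)$. The inputs in line 3 then have the form (12) with

$$\tilde\xi_i=\tfrac12(B^0_s+B^1_s)+\tfrac1{10}\zeta_i+\tfrac7{10}\zeta_{1-i}.$$

Both $\xi_i$ and $\tilde\xi_i$ have variance $2/5=1-s$, as required. The call in $W^*$ satisfies (12) with $s=1$ and $\xi=0$.

By (13), each of $W$ and $W^*$ therefore has the form

$$S+\Psi+Z'/\sqrt3+O(\delta^2H).$$

Here $\Psi$ collects the integrals, $Z'$ is independent of $(S,\Psi)$, and $S\sim N(0,\frac53I)$. Explicitly, $S=\frac56\sum_i(B^i_s+\tilde B^i_s)$ for $W$, and $S=B_1+\sqrt{2/3}\,Z$ for $W^*$.

*Step 3: the conditional means agree.* The vector $\xi+B_t$ has variance $1-(s-t)$. If its covariance with $S$ is $\rho$, Gaussian conditioning gives

$$\mathbb E\big[G^f_{s-t}(-a+\xi+B_t)\mid S\big]=G^f_{1-3\rho^2/5}\big(-a+\tfrac35\rho S\big).$$

For $W^*$, the covariance $\rho=t$ runs over $[0,1]$. In line 2, $\rho=\frac56t$ runs over $[0,\frac12]$. In line 3, $\rho=\frac12+\frac56t$ runs over $[\frac12,1]$. The weight $\frac56\,dt$ in $W$ equals $d\rho$, and $G^f$ is linear in $f$. So for both $W$ and $W^*$,

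$$\mathbb E[\Psi\mid S]=\bar\Psi(S):=-\int_0^1G^{f_0+f_1}_{1-3\rho^2/5}\big(-a+\tfrac35\rho S\big)\,d\rho.$$

*Step 4: the remainder has a second-order effect.* Condition on $S$. In both cases, $\Psi$ is an average of $2\delta$-Lipschitz functions of Gaussian vectors with covariance at most $I$. By (F2) and Jensen's inequality, $R=\Psi-\bar\Psi(S)$ is sub-Gaussian with variance $4\delta^2$.

We now use the convolution argument of [19, Lemma 3.2]; see also [20]. Let $R'$ be an independent copy of $R$. The $\chi^2$ divergence of $R+Z'/\sqrt3$ from $Z'/\sqrt3$ satisfies

$$1+\chi^2=\mathbb Ee^{3\langle R,R'\rangle}\le\mathbb Ee^{18\delta^2|R|^2}=\mathbb Ee^{6\delta\langle R,Z''\rangle}\le(1-144\delta^4)^{-d/2},$$

where $Z''$ is an independent standard Gaussian vector. Since $\mathrm{KL}\le\log(1+\chi^2)$, (F1) bounds the corresponding $W_2$ distance by $C\delta^2\sqrt d$.

Thus both $W$ and $W^*$ are within $C\delta^2H$ of $S+\bar\Psi(S)+Z'/\sqrt3$ in $W_2$. ∎

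**Proof of Theorem 2.** First assume only (1), and put $H=\sqrt d+|\nabla u_0(0)|+|\nabla u_1(0)|$. By (F3), a sample of $p*g_t$ has $L^2$ norm at most $2H$ for $t\le1$.

Iterate Algorithm 1 from $0$, and let $e_n$ be the $W_2$ distance of the $n$th iterate from $p*g_h$. The exact step preserves $p*g_h$, and by (7) it contracts $W_2$ by the factor $1/(1+h)$. For $h\le c$, Lemma 4 gives

$$e_{n+1}\le\frac{e_n}{1+h}+Ch^{5/2}(H+e_n)\le(1-h/2)e_n+Ch^{5/2}H.$$

After $n=\lceil3h^{-1}\log(1/h)\rceil$ steps, $e_n\le Ch^{3/2}H$. Fix $r=(2+8\kappa)^{-2}$ and take $h\le r/2$. Adding independent $N(0,(r-h)I)$ noise produces a point $y$ with

$$\mathrm{TV}(y,\ p*g_r)\le Ch^{3/2}H.\tag{14}$$

Given $y$, define new energies

$$u_0'(x)=u_0(y+\sqrt r\,x)+\tfrac12|x|^2,\qquad u_1'(x)=u_1(y+\sqrt r\,x).$$

They satisfy (1), because $1+\kappa r\le\kappa$. Completing the square shows that a call to either new generator costs one call to the old one. If $y\sim p*g_r$ exactly and $x$ has density proportional to $e^{-u_0'-u_1'}$, then $y+\sqrt r\,x\sim p$ by Bayes' rule. In that case the new value of $H$ satisfies

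$$\mathbb EH'\le\sqrt d+\sqrt r\,(1+4\kappa)H=\sqrt d+H/2.$$

Repeat this reduction $K$ times. Consider the ideal process in which every $y$ is drawn exactly. By (2), $\mathbb EH\le3\sqrt d$ in each round. Coupling round by round and using (14), the actual process differs from the ideal one with probability at most $CKh^{3/2}\sqrt d$.

The final energy has the form $U(w+r^{K/2}x)+Q(x)$, where $w$ is known and $Q$ is a known quadratic with $\nabla^2Q\succeq I$. We draw $x$ from the Gaussian proportional to $e^{-Q}$ and output $w+r^{K/2}x$. In the ideal process, an exact final draw would make the output have law $p$. So by (F1), the expected KL divergence of the exact final law from this Gaussian is at most

$$\tfrac12r^K\,\mathbb E_p|\nabla U|^2=\tfrac12r^K\,\mathbb E_p\Delta U\le\kappa d\,r^K.$$

The total TV error is at most $CKh^{3/2}\sqrt d+\sqrt{\kappa dr^K}$. Choose $K=\lceil C\log(d/\varepsilon)\rceil$ and $h=c\,(\varepsilon/(K\sqrt d))^{2/3}$. The error is then at most $\varepsilon$, and the $6Kn$ calls satisfy the stated bound. ∎

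### A.4 The High-Accuracy Sampler

For $s\le1$, (6) and (8) show that $p_s$ is $\frac12$-strongly log-concave and that

$$|\nabla u_i^s(x)|+|\nabla V_s(x)|\le C(|x|+\sqrt d).$$

Let $\bar V_s=\mathbb E_{p_s}V_s$. For $X\sim p_s$, (F1)–(F3) and (8) give

$$\|X\|_m\le C\sqrt{md},\qquad\|V_s(X)-\bar V_s\|_m\le Cm\sqrt d,\qquad\mathrm{TV}(p_s,p)\le C\sqrt{sd}.\tag{15}$$

We first suppose that paths and probes are drawn exactly. Let $P$ be the law of a path. By (F3),

$$\|Y_{k+1}\|_4\le(1+Ct_k)\|Y_k\|_4+C\sqrt{t_kd},$$

and the same bound holds for a probe at level $k$. Since the $t_k$ decrease geometrically, under $P$ we have

$$\|Y_k\|_4+\|X_s\|_4\le C\sqrt d.\tag{16}$$

For $t_m\le s\le t_0$, define

$$\Lambda_s(Y)=\int_s^{t_0}\mathbb E[V_\tau(X_\tau)-\bar V_\tau\mid Y]\,d\tau,\qquad Q_s=e^{\Lambda_s}P.$$

Write $\Lambda=\Lambda_{t_m}$ and $Q=Q_{t_m}$. We take $c_1$ small enough and then $C_1$ large enough; in particular, $m\ge8$.

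**Lemma 5.** *Each $Q_s$ is a probability measure. Under $Q_s$ the probe $X_s$ has law $p_s$, and under $Q$ the endpoint $Y_m$ has law $p_{t_m}$. Every function $0\le\psi\le1$ of the path satisfies*

$$\big|(\mathbb E_{Q_s}\psi)^{1/m}-(\mathbb E_P\psi)^{1/m}\big|\le1/m.\tag{17}$$

*Proof.* Each $e^{-u_i^s}$ solves the heat equation, so the product rule gives

$$\partial_sp_s=\tfrac12\Delta p_s-(V_s-\bar V_s)p_s.$$

For $s\in[t_{k+1},t_k]$, put $\nu_s=p_s*g_{t_k-s}$. The Laplacian terms cancel on differentiating, leaving

$$\partial_s\log\nu_s(y)=-\mathbb E[V_s(X_s)-\bar V_s\mid Y_k=y].$$

Hence $e^{\Lambda_s-\Lambda_{t_k}}=\nu_s(Y_k)/p_{t_k}(Y_k)$.

Suppose that $Q_{t_k}$ is a probability measure under which $Y_k\sim p_{t_k}$, as is true for $k=0$. Then $Q_s$ is a probability measure under which $Y_k\sim\nu_s$. The weight involves only $Y_0,\dots,Y_k$. So Bayes' rule gives $X_s\sim p_s$, and at $s=t_{k+1}$ it gives $Y_{k+1}\sim p_{t_{k+1}}$. Induction proves the first assertions.

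By Hölder's inequality and (15), for almost every $s$,

$$|\partial_s\mathbb E_{Q_s}\psi|=\big|\mathbb E_{Q_s}[\psi\,(V_s(X_s)-\bar V_s)]\big|\le Cm\sqrt d\,(\mathbb E_{Q_s}\psi)^{1-1/m}.$$

So the left side of (17) is at most $C\sqrt d\,t_0=Cc_1/m\le1/m$. ∎

**Lemma 6.** *For independent paths $Y,Y'\sim P$, the estimator (4) satisfies*

$$\mathbb E[D\mid Y,Y']=\Lambda(Y)-\Lambda(Y'),\qquad\mathbb E\big[|D|\,1_{|D|>1}\big]\le2^{-3m/4}.$$

*Proof.* Fix $s=s_k$. By (6) and (F2), given the probe we have $G_{i,k}=\nabla u_i^s(X_s)+e_i$, where $e_0,e_1$ are independent, centered and sub-Gaussian with variance $1/(ns)$. Thus $\langle G_{0,k},G_{1,k}\rangle$ is unbiased for $V_s(X_s)$. Since $t_k-t_{k+1}=t_{k+1}$, the first identity follows.

Let $E_s$ be the event that $|X_s|>C\sqrt{md}$ or $|V_s(X_s)-\bar V_s|>Cm\sqrt d$. For large $C$, (15) and Markov's inequality give $Q_s(E_s)\le8^{-m}$. Applying (17) to $\psi=\Pr(E_s\mid Y)$ gives $P(E_s)\le4^{-m}$.

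For a fixed vector $w$, sub-Gaussianity gives

$$\|\langle w,e_i\rangle\|_m\le C|w|\sqrt{m/(ns)},\qquad\|e_i\|_m\le C\sqrt{md/(ns)}.$$

Conditionally on a probe outside $E_s$, it follows that

$$\big\|\langle G_{0,k},G_{1,k}\rangle-V_s(X_s)\big\|_m\le Cm\Big(\sqrt{\frac d{ns}}+\frac{\sqrt d}{ns}\Big).$$

Apply Markov's inequality again and sum over $k$, using $t_{k+1}\le s_k$. Except with probability $2m4^{-m}$,

$$\Big|\hat\Lambda(Y)-\sum_kt_{k+1}\bar V_{s_k}\Big|\le C\Big(m\sqrt d\,t_0+m\sqrt{\frac{dt_0}n}+\frac{m^2\sqrt d}n\Big)\le Cc_1\le\tfrac12.$$

Both paths use the same times, so $\Pr(|D|>1)\le4m4^{-m}$.

Finally, (16) gives $\|G_{i,k}\|_4\le C\sqrt{d/t_{k+1}}$, so $\|D\|_2\le Cmd$. By the Cauchy–Schwarz inequality,

$$\mathbb E[|D|1_{|D|>1}]\le Cm^{3/2}d\,2^{-m}\le2^{-3m/4}.\qquad∎$$

**Proof of Theorem 3.** *Accuracy with exact draws.* Let $\ell(Y,Y')$ be the conditional mean of the clipped estimator. Given the two paths, a trial accepts with probability

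$$\mathbb E\Big(\frac{1+\ell}2\Big)^J=e^{\ell-1}\in[e^{-2},1].$$

Given $Y'$, an accepted path therefore has law $\hat Q\propto e^{\ell(\cdot,Y')}P$. The probability that no trial accepts is at most $e^{-m}$. By the Poisson tail bound, so is the probability that the counts exceed $40m$.

Put $\eta=2^{-m/4}$. Lemma 6 gives $\mathbb E|\ell-\Lambda(Y)+\Lambda(Y')|\le\eta^3$. Apply Markov's inequality twice. For $Y'$ outside a set of probability $\eta$, the set

$$\mathcal A=\{Y:\ |\ell(Y,Y')-\Lambda(Y)+\Lambda(Y')|>\eta\}$$

has $P(\mathcal A)\le\eta$. Then $\hat Q(\mathcal A)\le e^2\eta$, and (17) gives

$$Q(\mathcal A)\le(2^{-1/4}+1/m)^m\le4\eta.$$

Conditioned on $\mathcal A^c$, the laws $\hat Q$ and $Q$ have density ratio in $[e^{-2\eta},e^{2\eta}]$. Thus $\mathrm{TV}(\hat Q,Q)\le C\eta$. By Lemma 5 and (15), the output is within $C\eta+C\sqrt{t_md}\le\varepsilon/2$ of $p$.

*Implementing the draws.* The law $p_s(\cdot\mid y,r)$ is the $x$-marginal of the density proportional to

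$$e^{-u_0(x_0)-u_1(x_1)}\,g_s(x_0-x)\,g_s(x_1-x)\,g_r(x-y).$$

It is therefore preserved by the Gibbs update

$$x\ \mapsto\ \frac{F_0(x;s)+F_1(x;s)+(s/r)\,y}{2+s/r}+\sqrt{\frac s{2+s/r}}\;Z.$$

Taking $r=\infty$ and $y=0$ gives an update that preserves $p_s$.

By (7), the update contracts $W_2$ by the factor $2/3$ when $r\le s$. This covers every probe and every $Y_k$ with $k\ge1$. When $r=\infty$, it contracts by $1-s/4$. Started at $y$, the chain has initial $W_2$ error at most $C(|y|+\sqrt d)$, by (F3). By (7) again, one more update turns a $W_2$ error $w$ into a TV error at most $w/\sqrt s$.

All scales satisfy $s\ge t_m\ge4^{-m}$. Hence $Cm$ updates, or $Cm/t_0$ updates for $Y_0$, give TV error at most $2^{-m}(|y|+\sqrt d)$. The algorithm makes $O(m^2)$ draws. Coupling them one at a time with exact draws and using (16) adds an error of at most $Cm^2\sqrt d\,2^{-m}\le\varepsilon/2$.

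*Cost.* The Gibbs updates use $O(m^3+m^2/t_0)$ calls. There are at most $40m$ evaluations of $D$, and each uses $4mn$ further calls. The total is $O(m^4\sqrt d)$. ∎

### A.5 Annealed GPnP

**Proof of Proposition 1.** Choose $w$ with $|w|=\sqrt d$ and $|x_0-w|\ge\sqrt d$. Take $u_0(x)=|x-w|^2/2$ and $u_1=0$, so that $p=N(w,I)$.

Put $r_n=(1+t_n)^{-1}$. Each $X_n$ is Gaussian, with a covariance $(1+e_n)I$, and direct computation gives

$$\mathbb EX_n-w=r_n(\mathbb EX_{n-1}-w),\qquad e_n=r_n^2e_{n-1}+(1-r_n^2)t_n.$$

Define $\omega_0=\prod_kr_k^2$ and $\omega_n=(1-r_n^2)\prod_{k>n}r_k^2$. These weights sum to $1$, and $\omega_n\le2t_n$ for $n\ge1$. Since $e_0\ge-1$,

$$e_N=\omega_0e_0+\sum_{n=1}^N\omega_nt_n\ \ge\ -\omega_0+\frac12\sum_{n=1}^N\omega_n^2\ \ge\ -\omega_0+\frac{(1-\omega_0)^2}{2N}.$$

If $N(\mu,\Sigma)$ is within a sufficiently small TV distance $\varepsilon$ of $N(0,I)$, then $|\mu|+\|\Sigma-I\|_F\le C\varepsilon$ [21]. Here this gives $\omega_0\le C\varepsilon^2/d$ and $e_N\le C\varepsilon/\sqrt d$. Therefore $1/N\le C\varepsilon/\sqrt d$. ∎
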